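\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\title{How far the weak maximum principle on time scales
can be strengthened at dense points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By the weak maximum principle on time scales, the Hamiltonian is stationary in the control along a weak local minimizer. We ask how much more holds at the accumulation points of a compact time scale, for Lagrange problems with fixed endpoints and possibly abnormal minimizers. For data of class $C^2$ in state and control, the Legendre condition can always be added. The Hamiltonian can be made locally minimal if, near each accumulation point, the time scale has subsets of every small measure up to a bounded factor, as the Cantor set and all $q$-scales do. If there is a single accumulation point, not right-scattered, and the ratio of successive gaps tends to $r$, local minimality holds for all problems exactly when $r>0$. For $r=0$ it can fail already at third order. On the $q$-scale with $n$ states, minimality on the whole ball of controls in which the minimizer is optimal holds for all problems exactly when $q<1+1/n$.

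\bigskip

\noindent\textbf{Keywords:} time scales, Lagrange problem, weak maximum principle, abnormal minimizers, Legendre and Weierstrass conditions.

\bigskip

\noindent\textbf{2020 Mathematics Subject Classification:} 49K15, 34N05, 39A13.
\end{abstract}

\section{Introduction}

Hilger's calculus on time scales \cite{Hilger,BP} treats differential and difference equations as one subject. Its variational branch began with the work of Bohner \cite{Bohner} and of Hilscher and Zeidan \cite{HZ04} on the basic problem. Ferreira and Torres \cite{FT} went on to the Lagrange problem
\begin{equation}\label{P}
\begin{gathered}
J[y,u]=\int_a^b L(t,y(t),u(t))\,\Delta t\longrightarrow\min,\\
y^\Delta(t)=\varphi(t,y(t),u(t)),\qquad y(a)=y_a,\quad y(b)=y_b,
\end{gathered}
\end{equation}
with $y(t)\in\R^n$ and $u(t)\in\R^m$. Their weak maximum principle says that the Hamiltonian $H=\psi_0L+\psi^\sigma\cdot\varphi$ satisfies $H_u=0$ along a weak local minimizer, for multipliers that may be abnormal ($\psi_0=0$).

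On an interval, Pontryagin's theorem \cite{PBGM} gives more: $H$ is minimal over the whole ball of controls in which the minimizer is optimal. At right-scattered points such a condition is known to be false (see \cite{BT}). This leaves the \emph{dense} points, by which we mean the accumulation points of the time scale $\T$. Can the principle be strengthened there?

Earlier work answers this only in part. Bourdin and Tr\'elat \cite{BT} prove the full Pontryagin condition at $\Delta$-almost every right-dense point. If $\T$ has Lebesgue measure zero, as the Cantor set and the $q$-scales do, the right-dense points form a $\Delta$-null set, and that condition is empty. The principle of Bohner, Kenzhebaev, Lavrova and Stanzhytskyi \cite{BKLS} requires an additional condition on the graininess. Malinowska and Torres \cite{MT} obtain the Weierstrass condition for strong minimizers of the basic problem, where abnormality does not occur. The second-order conditions of Hilscher and Zeidan \cite{HZ09} assume controllability.

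Abnormality is the real difficulty. To reach $y_b$ exactly, one must combine several needle variations in prescribed proportions. On a time scale of measure zero the length of a needle is a sum of gaps, and the required proportions may not be available. We show that the answer depends on how fast the gaps decrease. Suppose that $\T$ has one dense point, which is not right-scattered, and that the ratio of successive gaps tends to $r$. Then there are three regimes (Theorem~\ref{thm:class}).
\begin{enumerate}
\item If $r>n/(n+1)$, the Hamiltonian can be made minimal on the whole ball of optimality, as on an interval.
\item If $0<r<n/(n+1)$, it can be made minimal on some ball. The radius of that ball may have to be arbitrarily small, even for a global minimizer.
\item If $r=0$, the Legendre condition $H_{uu}\ge0$ survives for $C^2$ data, but there are global minimizers for which minimality fails at third order, whatever the multipliers.
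\end{enumerate}
The Legendre condition holds on every compact time scale (Theorem~\ref{thm:Leg}). The main positive result is Theorem~\ref{thm:local}. It gives local minimality at all dense points at once, with a single multiplier, on every time scale that misses no scale in the sense of Definition~\ref{def:scale}. It needs no convexity, normality or regressivity, and only $C^1$ data.

Section~\ref{sec:prel} fixes notation and recalls the weak maximum principle. Section~\ref{sec:main} treats the Legendre condition (\S\ref{sub:Leg}), the local minimum condition (\S\ref{sub:local}), the minimum condition on the whole ball (\S\ref{sub:ball}), and the sharpness of all three (\S\ref{sub:sharp}). Section~\ref{sec:ex} gives an autonomous polynomial problem of degree four for which nothing beyond second order is true.

\section{Time scales and previous results}\label{sec:prel}

We follow the notation of \cite{BP}. Throughout, $\T\subset\R$ is compact, with $a=\min\T<b=\max\T$. Its forward jump is $\sigma(t)=\inf\{s\in\T:s>t\}$, with $\sigma(b)=b$, and its graininess is $\mu(t)=\sigma(t)-t$. We write $f^\sigma=f\circ\sigma$, and $\T^\kappa$ for $\T$ with $b$ removed if $b$ is isolated. A function belongs to $C_{\rm rd}$ if it is continuous wherever $\sigma(t)=t$ and has finite left limits at left-dense points. It belongs to $C^1_{\rm rd}$ if its delta derivative is in $C_{\rm rd}$.

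The delta integral is the integral for the finite Borel measure
\[
|A|=\operatorname{Leb}(A)+\sum_{t\in A}\mu(t),\qquad A\subset\T,
\]
and $\|\cdot\|_1$ is the corresponding $L^1$ norm. Let $\T'$ be the set of dense points. Every punctured neighborhood of $\tau\in\T'$ has positive measure, and this measure tends to zero as the neighborhood shrinks. Also, $\sigma(t)\to\tau$ as $t\to\tau$ with $t\neq\tau$. We write $B_R$ for the open ball of radius $R$ about $0$ in $\R^m$.

\emph{We always assume that $L$, $\varphi$ and their first partial derivatives in $(y,u)$ are continuous on $\T\times\R^n\times\R^m$.} A pair $(y,u)\in C^1_{\rm rd}\times C_{\rm rd}$ is admissible if it satisfies the constraints in \eqref{P}. It is a weak local minimizer if it minimizes $J$ among the admissible pairs for which $y$, $y^\Delta$ and $u$ are uniformly close to its own. Put
\[
H(t,y,u,\psi_0,p)=\psi_0L(t,y,u)+p\cdot\varphi(t,y,u).
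\]

\begin{thm}[{\cite[Theorem 3]{FT}}; see also \cite{HZ09,BT}]\label{thm:FT}
For a weak local minimizer $(y_*,u_*)$ of \eqref{P} there is a nonzero pair $(\psi_0,\psi(\cdot))$, with $\psi_0\ge0$ constant, such that
\begin{equation}\label{WMP}
\psi^\Delta(t)=-H_y,\qquad H_u=0\qquad (t\in\T^\kappa),
\end{equation}
the derivatives being evaluated at $(t,y_*(t),u_*(t),\psi_0,\psi^\sigma(t))$.
\end{thm}

We call any such pair a \emph{multiplier}. The \emph{corank} $d\in\{0,\dots,n\}$ of the minimizer is the dimension of the space of solutions of \eqref{WMP} with $\psi_0=0$. Our proofs construct multipliers directly and do not use Theorem~\ref{thm:FT}.

\section{Main results}\label{sec:main}

To measure how local a minimizer is, we borrow the notion of radius from Clarke \cite{Clarke}.

\begin{defin}
An admissible pair $(y_*,u_*)$ is a \emph{minimizer of radius} $R\in(0,\infty]$ if, for some $\varepsilon>0$, it minimizes $J$ among the admissible pairs with $\|y-y_*\|_\infty<\varepsilon$ and $\|u-u_*\|_\infty<R$.
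\end{defin}

Since $\varphi$ is uniformly continuous on compact sets, the weak local minimizers are exactly the minimizers of some positive radius. Global minimizers have radius $\infty$. From now on $(y_*,u_*)$ is a minimizer of radius $R$ and corank $d$.

For $\tau\in\T'$ let $\bar u(\tau)$ be the limit of $u_*(t)$ as $t\to\tau$, $t\ne\tau$. It exists by rd-continuity, and it equals $u_*(\tau)$ unless $\tau$ is right-scattered. The \emph{excess} of a multiplier at $\tau$ is
\[
\W_\tau(w)=H(\tau,y_*(\tau),\bar u(\tau)+w,\psi_0,\psi(\tau))
-H(\tau,y_*(\tau),\bar u(\tau),\psi_0,\psi(\tau)).
\]
The weak maximum principle gives $\W_\tau'(0)=0$. We ask in what sense the multiplier can be chosen so that $\W_\tau\ge0$.

We first put the question in geometric form. Let $X=\R\times\R^n$, $e_0=(1,0)$ and $f=(L,\varphi)$. Let $D(t)$ be the square matrix whose first column is zero and whose other columns form $f_y(t,y_*(t),u_*(t))$. The equation
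\[
\Psi(t)=\mathrm{Id}+\int_t^b\Psi^\sigma(s) D(s)\,\Delta s
\]
has a unique solution. Indeed, the $k$th iterate of its integral operator has norm at most $(\|D\|_\infty(b-a))^k/k!$, so no regressivity is needed. Define
\begin{align*}
G_t(w)&=\Psi^\sigma(t)\bigl[f(t,y_*(t),u_*(t)+w)-f(t,y_*(t),u_*(t))\bigr],\\
g_\tau(w)&=\Psi(\tau)\bigl[f(\tau,y_*(\tau),\bar u(\tau)+w)-f(\tau,y_*(\tau),\bar u(\tau))\bigr].
\end{align*}
As $t\to\tau$ with $t\neq\tau$, we have $G_t\to g_\tau$ locally uniformly, together with the derivatives in $w$ that we assume to be continuous. Put
\[
E=\Bigl\{\int_a^bG_t'(0)h(t)\,\Delta t:\ h\in C_{\rm rd}\Bigr\},
\qquad K=E+[0,\infty)e_0,
\]
and fix a linear map $E\ni\xi\mapsto h_\xi\in C_{\rm rd}$ with $\int_a^bG_t'(0)h_\xi\,\Delta t=\xi$.

The solutions of the first equation in \eqref{WMP} are $(\psi_0,\psi(t))=\lambda\Psi(t)$, with $\lambda$ a row vector, and then $\psi_0=\lambda e_0$. The second equation says that $\lambda G_t'(0)=0$ on $\T^\kappa$. This is equivalent to $\lambda E=0$, as one sees by taking $h=(\lambda G_t'(0))^{\top}$. Therefore:
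\begin{equation}\label{dict}
\begin{gathered}
\text{multipliers are the linear forms $\lambda\neq0$ with $\lambda\ge0$ on $K$;}\\
\W_\tau=\lambda g_\tau,\qquad d=\dim X/(E+\R e_0).
\end{gathered}
\end{equation}
We shall often use that a convex cone in $X$ is either all of $X$ or contained in a closed half-space.

\subsection{The Legendre condition on an arbitrary time scale}\label{sub:Leg}

\begin{thm}\label{thm:Leg}
Suppose that the second partial derivatives of $L$ and $\varphi$ in $(y,u)$ are also continuous. Then there is a multiplier for which $\W_\tau''(0)$ is positive semidefinite at every $\tau\in\T'$.
\end{thm}

\begin{rem}
This is the time scale form of a familiar consequence of the index theorems for abnormal problems \cite{AS,Arutyunov}, and we include it as the baseline. For $C^3$ data it gives $\W_\tau(w)\ge-O(|w|^3)$. Theorem~\ref{thm:class}(iv) shows that $O$ cannot be replaced by $o$.
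\end{rem}

For $v\in C_{\rm rd}$, let $y$ be the trajectory with control $u_*+v$ and $y(a)=y_a$, and put
\[
I(v)=\bigl(J[y,u_*+v]-J[y_*,u_*],\ y(b)-y_b\bigr)\in X.
\]

\begin{lem}\label{lem:exp}
Let $v$ range over a uniformly bounded subset of $C_{\rm rd}$, with $\|v\|_1$ small. Then $y$ exists on $\T$, $\|y-y_*\|_\infty=O(\|v\|_1)$, the map $I$ is continuous for $\|\cdot\|_1$, and
\[
I(v)=\int_a^bG_t(v(t))\,\Delta t+o(\|v\|_1).
\]
Under the hypothesis of Theorem~\ref{thm:Leg} the remainder is $O(\|v\|_1^2)$.
\end{lem}

\begin{proof}
The first three assertions follow from the forward Cauchy--Lipschitz theorem \cite{BTCL} and Gronwall's inequality, since $f$ is locally Lipschitz in $(y,u)$. Put $u=u_*+v$ and
\[
z(t)=\int_a^t[f(s,y,u)-f(s,y_*,u_*)]\,\Delta s.
\]
The last $n$ components of $z$ are $y-y_*$, and $z(b)=I(v)$. By the product rule,
\[
(\Psi z)^\Delta=\Psi^\sigma(z^\Delta-Dz)
=G_t(v)+\Psi^\sigma\bigl[f(t,y,u)-f(t,y_*,u)-Dz\bigr].
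\]
The last bracket is at most $\|z\|_\infty\,\varpi(\|z\|_\infty+|v(t)|)$ in norm, where $\varpi$ is a concave modulus of continuity of $f_y$ on a compact set. For $C^2$ data $\varpi$ can be taken linear. Integrate and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Leg}]
Suppose that no multiplier works. By \eqref{dict}, $K$ and the vectors $g_\tau''(0)[w,w]$ generate $X$ as a convex cone. Represent the vectors of a basis and their negatives in this way. We obtain finitely many vectors $Q_i=\frac12g_{\tau_i}''(0)[w_i,w_i]$ and continuous functions $\theta_i\ge0$, $c\ge0$, $\xi\in E$ on the closed unit ball of $X$ such that
\[
x=\sum_i\theta_i(x)Q_i+\xi(x)+c(x)e_0 .
\]
Choose continuous functions $\chi_i$ with $\int_a^b\chi_i^2\,\Delta t=1$ and with disjoint supports in small punctured neighborhoods of the $\tau_i$. Put
\[
\xi_i=\int_a^bG_t'(0)\chi_iw_i\,\Delta t,\qquad
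p_x=\sum_i\sqrt{\theta_i(x)}\,(\chi_iw_i-h_{\xi_i}).
\]
Then $\int_a^bG_t'(0)p_x\,\Delta t=0$. As the neighborhoods shrink, $\|\chi_i\|_1\to0$ by the Cauchy--Schwarz inequality, and so $\xi_i\to0$. Hence, uniformly in $x$,
\[
\|p_x\|_1\to0,\qquad
\tfrac12\int_a^bG_t''(0)[p_x,p_x]\,\Delta t\to\sum_i\theta_i(x)Q_i .
\]
For fixed $\chi_i$ and $v_x=\varepsilon p_x+\varepsilon^2h_{\xi(x)}$, Lemma~\ref{lem:exp} gives, as $\varepsilon\to0$,
\[
\varepsilon^{-2}I(v_x)=\tfrac12\int_a^bG_t''(0)[p_x,p_x]\,\Delta t+\xi(x)+O(\|p_x\|_1^2)+o(1).
\]
The constant in the $O$ does not depend on the $\chi_i$. We can therefore fix the $\chi_i$ so that $|\varepsilon^{-2}I(v_x)+c(x)e_0-x|\le\frac12$ for all $x$ and all small $\varepsilon$. By Brouwer's theorem, $\varepsilon^{-2}I(v_x)+c(x)e_0=-\frac12e_0$ for some $x$. The control $u_*+v_x$ then reaches $y_b$ at a lower cost, and $\|v_x\|_\infty=O(\varepsilon)$. This is a contradiction.
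\end{proof}

\subsection{The local minimum condition}\label{sub:local}

\begin{defin}\label{def:scale}
The time scale \emph{misses no scale} at $\tau\in\T'$ if there is $c\in(0,1)$ with the following property. For each neighborhood $V$ of $\tau$ in $\T$ and all sufficiently small $s>0$, some Borel set $A\subset V\setminus\{\tau\}$ satisfies $cs\le|A|\le s$.
\end{defin}

\begin{thm}\label{thm:local}
Suppose that $\T$ misses no scale at any of its dense points. Then every weak local minimizer of \eqref{P} has a multiplier such that, for every $\tau\in\T'$, we have $\W_\tau(w)\ge0$ for all $w$ in some neighborhood of $0$, which may depend on $\tau$.
\end{thm}

\begin{rem}
The hypothesis holds at $\tau$ if all neighborhoods of $\tau$ have positive Lebesgue measure. It holds at every point of the middle-thirds Cantor set, which has a gap of length $3^{-j-1}$ within distance $3^{-j}$ of each of its points. It also holds on the $q$-scale
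\[
\T_q=\{0\}\cup\{q^{-j}:j\ge0\}
\]
for every $q>1$.
\end{rem}

Call a finite list $(\tau_i,\alpha_i)$, with $\tau_i\in\T'$ and $\alpha_i>0$, \emph{realizable} if there are numbers $s_k\to0^+$ and Borel sets $A_i^k\subset\T\setminus\{\tau_i\}$, pairwise disjoint for each $k$, such that
\[
\sup_{t\in A_i^k}|t-\tau_i|\to0,\qquad |A_i^k|/s_k\to\alpha_i .
\]
Points may be repeated, and the list may be empty. The next lemma is the classical argument with needle variations \cite{PBGM}, except that the lengths of the needles are fixed and their values serve as parameters.

\begin{lem}\label{lem:needle}
There is no realizable list $(\tau_i,\alpha_i)$ with vectors $w_i\in B_R$ such that
\begin{gather}
\sum_i\alpha_ig_{\tau_i}(w_i)\in E-(0,\infty)e_0,\label{a}\\
\sum_i\im g_{\tau_i}'(w_i)+E+\R e_0=X.\label{b}
\end{gather}
\end{lem}

\begin{proof}
Suppose there is one. Put $\Theta(z,\xi)=\sum_i\alpha_ig_{\tau_i}(z_i)+\xi$ for $z_i\in B_R$ and $\xi\in E$. By \eqref{a}, $\Theta(w,\xi^0)$ is a negative multiple of $e_0$ for some $\xi^0$. By \eqref{b}, the last $n$ components of $\Theta$ form a submersion at $(w,\xi^0)$. So there are continuous functions $z(\eta)$, $\xi(\eta)$ on a closed ball $B$ about $0$ in $\R^n$ such that
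\[
\Theta(z(\eta),\xi(\eta))=(\theta(\eta),\eta),\qquad \max_B\theta<0 .
\]
By regularity of the measure and Urysohn's lemma, there are continuous functions $\chi_i^k:\T\to[0,1]$, with disjoint supports for each $k$, that agree with the indicators of the $A_i^k$ outside a set of measure $o(s_k)$. Put
\[
v_\eta^k=\sum_i\chi_i^kz_i(\eta)+s_kh_{\xi(\eta)}\in C_{\rm rd}.
\]
Then $\|v_\eta^k\|_1=O(s_k)$, and $\|v_\eta^k\|_\infty<R$ for large $k$. Apart from the exceptional set,
\[
G_t(v_\eta^k)=
\begin{cases}
g_{\tau_i}(z_i(\eta))+o(1)&\text{on }A_i^k,\\
s_kG_t'(0)h_{\xi(\eta)}+o(s_k)&\text{off }\bigcup_iA_i^k .
\end{cases}
\]
Lemma~\ref{lem:exp} now shows that $I(v_\eta^k)/s_k\to(\theta(\eta),\eta)$ uniformly on $B$. For large $k$, Brouwer's theorem gives an $\eta$ at which the last $n$ components of $I(v^k_\eta)$ vanish. The first component is negative, which contradicts minimality.
\end{proof}

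The lemma settles the case without abnormal multipliers on every time scale.

\begin{prop}\label{prop:normal}
If $d=0$, the multiplier is unique up to a positive factor, and $\W_\tau\ge0$ on $B_R$ for every $\tau\in\T'$.
\end{prop}

\begin{proof}
Here \eqref{b} always holds. The empty list shows that $e_0\notin E$. So $E$ is a hyperplane, and there is exactly one multiplier with $\lambda e_0=1$. The list $(\tau,1)$ is realized by punctured neighborhoods of $\tau$, and $\lambda g_\tau(w)<0$ would give \eqref{a}.
\end{proof}

For $d>0$ we compensate for unavailable lengths by using longer needles of smaller amplitude. Directions that can be produced with both signs are then factored out, in the spirit of the saturation technique of geometric control \cite{Jurdjevic}.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Step 1: a stock of lengths.} For $\tau\in\T'$ let $c_\tau$ be as in Definition~\ref{def:scale}, and put $\beta_\tau=1+2/c_\tau$. For each $j\ge1$ and all large $k$, choose sets that avoid $\tau$, shrink to $\tau$ as $k\to\infty$, and have measure between $c_\tau\beta_\tau^j/k$ and $\beta_\tau^j/k$. From the $j$th set remove the previous ones, whose total measure is at most $c_\tau\beta_\tau^j/(2k)$. This gives sets $A^k_{\tau,j}$, disjoint for different $j$, with
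\[
k|A^k_{\tau,j}|\in[c_\tau\beta_\tau^j/2,\ \beta_\tau^j]\quad\text{for large }k.
\]
The product of these intervals over all $(\tau,j)$ is compact. Let $(\alpha_{\tau,j})$ be a cluster point of the families $(k|A^k_{\tau,j}|)$ as $k\to\infty$, the finitely many undefined terms of each coordinate being chosen arbitrarily. Every finite list of pairs $(\tau,\alpha_{\tau,j})$ with distinct indices $(\tau,j)$ is then realizable.

\emph{Step 2: a cone of variations.} For a finite set $F$ of indices and $0<\varepsilon\le R$, let $S(F,\varepsilon)$ be the set of all finite sums
\[
\sum_{(\tau,j)\notin F}\alpha_{\tau,j}\,g_\tau(w_{\tau,j})+x,
\qquad |w_{\tau,j}|<\varepsilon,\quad x\in K,
\]
in which each index is used at most once. Let $S$ be the intersection of the closures $\overline{S(F,\varepsilon)}$ over all $F$ and $\varepsilon$. An element of $S$ can be approximated without using any given finite set of indices. Hence
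\begin{equation}\label{semi}
S(F,\varepsilon)+S\subset\overline{S(F,\varepsilon)},\qquad\text{and so}\qquad S+S\subset S .
\end{equation}
It follows that $C=\{e\in X:[0,\infty)e\subset S\}$ is a closed convex cone containing $K$. Let $M=C\cap(-C)$, and let $\pi$ be the orthogonal projection onto $M^\perp$.

We claim that
\begin{equation}\label{claim}
w_l\to0,\quad \pi g_\tau(w_l)\ne0,\quad
\frac{\pi g_\tau(w_l)}{|\pi g_\tau(w_l)|}\to e
\qquad\Longrightarrow\qquad e\in C .
\end{equation}
Fix $\eta>0$. Since $g_\tau(w_l)\to0$, for large $l$ there are integers $j_l\to\infty$ with
\[
\eta/\beta_\tau<\beta_\tau^{j_l}|\pi g_\tau(w_l)|\le\eta .
\]
Along a subsequence, $\alpha_{\tau,j_l}\pi g_\tau(w_l)\to\eta'e$ for some $\eta'\in(0,\eta]$. Given $F$ and $\varepsilon$, the vector $\alpha_{\tau,j_l}g_\tau(w_l)$ lies in $S(F,\varepsilon)$ for large $l$. Its projection differs from it by an element of $M\subset S$, so the projection lies in $\overline{S(F,\varepsilon)}$ by \eqref{semi}. Thus $\eta'e\in S$. The closed semigroup $S$ therefore contains arbitrarily small positive multiples of $e$, and hence the whole ray. This proves \eqref{claim}.

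\emph{Step 3: $C\neq X$.} Suppose that $C=X$. The linear span of $E$, $e_0$ and all the spaces $\im g_\tau'(w)$, $w\in B_R$, contains $g_\tau(B_R)$ for each $\tau$. It therefore contains $S$, and equals $X$. So finitely many pairs $(\tau_i,w_i)$ satisfy \eqref{b}. Give them distinct indices $(\tau_i,j_i)$, and let $F$ be the set of these indices. The map
\[
(z,\xi,s)\mapsto\sum_i\alpha_{\tau_i,j_i}g_{\tau_i}(z_i)+\xi+se_0,
\qquad z_i\in B_R,\quad \xi\in E,\quad s>0,
\]
is a submersion on the nonempty open set where the $z_i$ satisfy \eqref{b}. The image $O$ of that set is open. Since $S(F,R)$ is dense in $X$, it meets $-O$. Adding the two representations of a common point, up to sign, gives a realizable list that satisfies both \eqref{a} and \eqref{b}. This contradicts Lemma~\ref{lem:needle}.

\emph{Step 4: the multiplier.} By Step 3, $M^\perp\neq\{0\}$. The closed convex cone $C\cap M^\perp$ contains no line. So there is a linear form $\lambda\ne0$ that vanishes on $M$ and is strictly positive on $(C\cap M^\perp)\setminus\{0\}$. It is nonnegative on $C=M+(C\cap M^\perp)$, hence on $K$, so it is a multiplier.

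Suppose that $\lambda g_\tau(w_l)<0$ for some $\tau$ and some $w_l\to0$. Then $\pi g_\tau(w_l)\ne0$. Passing to a subsequence, \eqref{claim} gives a unit vector $e\in C\cap M^\perp$ with $\lambda e\le0$. This contradicts the choice of $\lambda$.
\end{proof}

\subsection{The minimum condition on the whole ball}\label{sub:ball}

\begin{thm}\label{thm:ball}
Let $\tau\in\T'$ and $d/(d+1)<r<1$. Suppose that the list $(\tau,r^j)$, $0\le j<N$, is realizable for every $N$. Then there is a multiplier with $\W_\tau\ge0$ on $B_R$.
\end{thm}

\begin{rem}
The number $d/(d+1)$ is the known threshold above which the copies of a $d$-dimensional polytope, contracted by $r$ towards its vertices, always cover it \cite{Sidorov}. Step 1 below is that covering argument, with a cost attached. It leads to infinite expansions, which need not define rd-continuous controls and are not stable under nonlinear errors. Steps 2--4 replace them by a finite expansion that is stable.
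\end{rem}

\begin{proof}
By Proposition~\ref{prop:normal} we may assume $d\ge1$. Write $g=g_\tau$, and suppose that no multiplier works. Then $K$ and $g(B_R)$ generate $X$ as a convex cone. So there is a finite set $\Omega\subset B_R$, containing $0$, such that $0$ is an interior point of
\[
\Pi=\conv g(\Omega)+K .
\]
Let $\pi$ now be the projection onto the $d$-dimensional space $Y=X/(E+\R e_0)$, and put $F=\pi g$. The polytope $P=\pi\Pi=\conv F(\Omega)$ has $0$ in its interior. If $e_0\notin E$, let $\ell$ be a linear form with $\ell(E)=0$ and $\ell(e_0)=1$. If $e_0\in E$, put $\ell=0$ and omit all the strict inequalities involving $\ell$ below. Let $\Lambda=\max_\Omega|\ell g|$.

For a word $\mathbf w=(w_0,\dots,w_{N-1})$ with letters in $B_R$, put
\[
\Sigma(\mathbf w)=(1-r)\sum_{j<N}r^jg(w_j),\qquad
x(\mathbf w)=-r^{-N}\pi\Sigma(\mathbf w).
\]
Appending a letter $w$ changes $x$ into $(x-(1-r)F(w))/r$. Call the word \emph{good} if
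\[
x(\mathbf w)\in\inte P\qquad\text{and}\qquad
\ell\Sigma(\mathbf w)+\Lambda r^N<0 .
\]
Appending a letter of $\Omega$ does not increase the left side of the last inequality. The \emph{rank} of the word is the dimension of $\sum_j\im F'(w_j)$.

\emph{Step 1: good words exist.} Every $p\in\Pi$ is the sum of an element of $K$ and a convex combination of at most $d+1$ vectors of $g(\Omega)$. To see this, minimize $\ell$ over the convex combinations that project to $\pi p$. This linear program has $d+1$ equality constraints, and we take a basic optimal solution.

One of the coefficients is at least $1/(d+1)>1-r$. So $p=\theta g(w)+(1-\theta)p''$ with $w\in\Omega$, $p''\in\Pi$ and $1-r<\theta<1$. The point
\[
p'=\frac{p-(1-r)g(w)}{r}
=\frac{\theta-1+r}{r\theta}\,p+\frac{(1-r)(1-\theta)}{r\theta}\,p''
\]
is a convex combination in which $p$ has positive weight. Thus $p\in\inte\Pi$ implies $p'\in\inte\Pi$.

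Start from $p=-\varepsilon e_0\in\inte\Pi$, with $\varepsilon>0$ small, and iterate $N$ times. We get $-\varepsilon e_0=\Sigma(\mathbf w)+r^Np_N$ with $p_N\in\inte\Pi$. Then $x(\mathbf w)=\pi p_N\in\inte P$. Since $\ell p_N\ge-\Lambda$, the word is good for large $N$.

\emph{Step 2: making room for a letter.} Let $\|\cdot\|_P$ be the gauge of $P$, and put $\theta_0=d(1-r)$. By hypothesis $\theta_0<r$. We show that every good word has arbitrarily long good extensions, by letters of $\Omega$, with $\|x\|_P<\theta_0$.

Let $\theta=\|x\|_P<1$. If $\theta<\theta_0$, append $0$; the new gauge is $\theta/r<1$. If $\theta\ge\theta_0$, the boundary point $x/\theta$ is a convex combination of at most $d$ vertices of $P$. One of them, say $F(w)$, has coefficient at least $\theta/d\ge1-r$ in $x$. After appending $w$, the new gauge $\theta'$ is at most $(\theta-1+r)/r$, that is,
\[
1-\theta'\ge(1-\theta)/r .
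\]
So the second case cannot occur indefinitely in succession, and the first occurs infinitely often.

\emph{Step 3: some good word has rank $d$.} Let $\mathbf w$ be a good word of maximal rank, and suppose that $V=\sum_j\im F'(w_j)$ is not $Y$. Since $0\in\inte P$, the map $F$ takes some value outside $V$. Follow a segment from $0$ in $B_R$ until the distance from $F$ to $V$ first reaches a small positive level. Along the way $F$ is not constant modulo $V$. This gives $z\in B_R$ with
\[
\im F'(z)\not\subset V,\qquad F(z)=e-e',\quad e\in V,\quad
\theta_0+(1-r)\|e'\|_P<r .
\]
Choose vectors $h_j$ with $\sum_jr^jF'(w_j)h_j=-e$. By Step 2, extend $\mathbf w$ to a good word of large length $N$ whose remainder $x$ has $\|x\|_P<\theta_0$. Now replace each original letter $w_j$ by $w_j+r^Nh_j$. This changes $x$ into $x+(1-r)e+o(1)$ as $N\to\infty$. Append $z$. The remainder becomes
\[
\frac{x+(1-r)e'+o(1)}{r},
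\]
which lies in $\inte P$ for large $N$. The two changes alter $\ell\Sigma+\Lambda r^N$ by $O(r^N)$. Before them this quantity was at most its value for $\mathbf w$, a fixed negative number. So the new word is good. By lower semicontinuity of rank, its rank exceeds $\dim V$ for large $N$, a contradiction.

\emph{Step 4: conclusion.} Take a good word of rank $d$ and extend it, by Step 2, to a good word of large length $N$. Then $\pi\Sigma=O(r^N)$. As a function of the original letters, $\pi\Sigma$ is a submersion. A change of size $O(r^N)$ in those letters therefore makes $\pi\Sigma=0$, while keeping $\ell\Sigma<0$ and the rank equal to $d$. The resulting word satisfies \eqref{a} and \eqref{b} for the list $(\tau,r^j)$. This contradicts Lemma~\ref{lem:needle}.
\end{proof}

\subsection{Sharpness}\label{sub:sharp}

\begin{defin}
The time scale has \emph{ratio} $r\in[0,1]$ if it has exactly one dense point $\tau$, with $\sigma(\tau)=\tau$, and its right-scattered points $t_0,t_1,\dots$ can be numbered so that the gaps $\mu_j=\mu(t_j)$ satisfy $\mu_{j+1}/\mu_j\to r$.
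\end{defin}

The time scales $\{0\}\cup\{1/j:j\ge1\}$, $\T_q$ and $\{0\}\cup\{1/j!:j\ge1\}$ have ratios $1$, $1/q$ and $0$. On a time scale with a ratio, $t_j\to\tau$ and $\int_a^b h\,\Delta t=\sum_j\mu_jh(t_j)$. If $r<1$, the tails $T_k=\sum_{j>k}\mu_j$ satisfy $T_k/\mu_k\to r/(1-r)$.

\begin{thm}\label{thm:class}
Let $\T$ have ratio $r$ and dense point $\tau$.
\begin{enumerate}
\item[(i)] If $r>d/(d+1)$, every minimizer of radius $R$ and corank $d$ has a multiplier with $\W_\tau\ge0$ on $B_R$.
\item[(ii)] If $r>0$, every weak local minimizer has a multiplier with $\W_\tau\ge0$ near $0$.
\item[(iii)] Suppose that $r<n/(n+1)$, or that $\T=\T_q$ with $q=1+1/n$. For every $\delta>0$ there is a problem with $n$ states, $m=1$ and data $C^\infty$ in $(y,u)$, which has a global minimizer for which no multiplier satisfies $\W_\tau\ge0$ on $B_\delta$.
\item[(iv)] If $r=0$, there is a problem with $n=m=2$, polynomial of degree four in $u$ with coefficients continuous in $t$, which has a global minimizer for which every multiplier satisfies
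\begin{equation}\label{third}
\liminf_{w\to0}\W_\tau(w)/|w|^3<0 .
\end{equation}
\end{enumerate}
\end{thm}

Since $d\le n$, the following is immediate.

\begin{cor}
On $\T_q$, every weak local minimizer satisfies the local minimum condition at $0$ for some multiplier, whatever $q>1$. The minimum condition on $B_R$ at $0$ holds, for some multiplier, for all minimizers of radius $R$ of all problems with $n$ states if and only if $q<1+1/n$.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(i) If $r<1$, the points $t_k,\dots,t_{k+N-1}$ realize the list $(\tau,r^j)$ with $s_k=\mu_k$. If $r=1$, fix $r'\in(d/(d+1),1)$ and take, for each $j<N$, the first index $i\ge k$ with $\mu_i\le(r')^j\mu_k$. These points realize the list $(\tau,(r')^j)$. Apply Theorem~\ref{thm:ball}.

(ii) Eventually $\mu_{j+1}\ge r\mu_j/2$. So for small $s$ some gap near $\tau$ has length in $[rs/2,s]$. Apply Theorem~\ref{thm:local}.

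(iii) There is a continuous function $\gamma\ge0$ on $\T$, with $\gamma(\tau)=1$, such that the numbers $\nu_j=\gamma(t_j)\mu_j$ satisfy
\begin{equation}\label{tail}
\sum_{j>k}\nu_j<n\nu_k\qquad\text{whenever }\nu_k>0 .
\end{equation}
If $r<n/(n+1)$, let $\gamma$ vanish at the first few $t_j$ and equal $1$ elsewhere. If $\T=\T_q$ with $q=1+1/n$, number the $t_j$ decreasingly. Then $T_k=n\mu_k$, and we take $\gamma(t)=1+t$.

Choose $b_0,\dots,b_n\in\R^n$ whose only linear relation, up to a factor, is $\sum b_i=0$. Choose disjoint closed intervals $I_0,\dots,I_n\subset(0,\delta)$ with midpoints $v_i$. Take smooth functions $\beta_i,\zeta_1,\zeta_2:\R\to[0,1]$ such that:
\begin{itemize}
\item $\beta_i$ is supported in $I_i$ and equals $1$ near $v_i$;
\item $\zeta_1(0)=0$, and $\zeta_1=1$ on every $I_i$;
\item $\zeta_2(v_i)=1$ for all $i$, and $\zeta_2=0$ wherever $\beta:=\sum_i\beta_i$ is less than $1$.
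\end{itemize}
Put $\phi=n\zeta_1-(n+1)\zeta_2$. Then $\phi(0)=0$, $\phi(v_i)=-1$ and $\phi\ge-1$. Moreover $\phi\ge0$ where $\beta=0$, and $\phi=n$ where $0<\beta<1$. Consider \eqref{P} with
\[
L=\gamma(t)\phi(u),\qquad
\varphi=\gamma(t)\sum_{i=0}^n\beta_i(u)b_i,\qquad y_a=y_b=0 .
\]

We claim that $(y_*,u_*)=(0,0)$, whose cost is zero, is a global minimizer. For an admissible control write $u_j=u(t_j)$. The endpoint condition says that the $n+1$ sums $\sum_j\nu_j\beta_i(u_j)$ have a common value $s$. If $\nu_j\beta(u_j)=0$ for all $j$, then $J\ge0$. Otherwise let $k$ be the first index with $\nu_k\beta(u_k)>0$.

If $\beta_i(u_k)=1$ for some $i$, then $s\ge\nu_k$. The other $n$ sums involve only indices $j>k$, so $n\nu_k\le ns\le\sum_{j>k}\nu_j$, against \eqref{tail}. Hence $0<\beta(u_k)<1$, and
\[
J\ge n\nu_k-\sum_{j>k}\nu_j>0 .
\]
This proves the claim.

For any multiplier, $\psi$ is constant and $\W_\tau(v_i)=-\psi_0+\psi\cdot b_i$. Suppose these $n+1$ numbers are nonnegative. Their sum is $-(n+1)\psi_0\le0$, so $\psi_0=0$ and all $\psi\cdot b_i$ vanish. Then $\psi=0$, which is not allowed.

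(iv) Put $\omega(t_j)=(2T_j/\mu_j)^{1/3}$, and $\omega=0$ at the other points of $\T$. Since $r=0$, the function $\omega$ is continuous, and $\omega(\tau)=0$. Consider \eqref{P} with
\[
L=u_1^2u_2+4\omega(t)|u|^2+4(u_1^4+u_2^4),\qquad
\varphi=(u_1^3,u_2^3),\qquad y_a=y_b=0 .
\]
Let $x_j$ be the value at $t_j$ of either component of an admissible control, so that $\sum\mu_jx_j^3=0$. Put
\[
p_j=\mu_j|x_j|^3,\qquad U=\sum_j\mu_j\omega(t_j)x_j^2,\qquad Q=\sum_j\mu_jx_j^4 .
\]
We claim that $\sum p_j\le4(U+Q)$. This is clear if $|x_j|\le\omega(t_j)$ for all $j$. Otherwise let $k$ be the first index with $|x_k|>\omega(t_k)$. Then $p_k>2T_k$. Using $|x|^3\le1+x^4$, we get
\[
\sum_{j<k}p_j\le U,\qquad \sum_{j>k}p_j\le T_k+Q\le\tfrac12p_k+Q .
\]
The constraint gives $p_k\le\sum_{j\ne k}p_j\le U+Q+\frac12p_k$. So both $p_k$ and $\sum_{j\neq k}p_j$ are at most $2(U+Q)$, which proves the claim.

Since $|u_1^2u_2|\le\frac23(|u_1|^3+|u_2|^3)$, it follows that
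\[
J\ge\tfrac43\int_a^b\bigl(\omega|u|^2+u_1^4+u_2^4\bigr)\,\Delta t\ge0 .
\]
Thus $(0,0)$ is a global minimizer. For any multiplier, $\psi$ is constant and
\[
\W_\tau(w)=\psi_0w_1^2w_2+\psi_1w_1^3+\psi_2w_2^3+O(|w|^4).
\]
The cubic form is not identically zero, so it takes negative values. This gives \eqref{third}.
\end{proof}

\section{An example}\label{sec:ex}

The problem in Theorem~\ref{thm:class}(iv) has a coefficient adapted to the time scale. When the gaps decrease fast enough, no dependence on $t$ is needed. Let $\T=\{0\}\cup\{2^{-5^j}:j\ge0\}$, and consider
\begin{gather*}
J=\int_0^{1/2}\bigl[u_1^2u_2+4(u_1^4+u_2^4+u_3^4)\bigr]\Delta t\longrightarrow\min,\\
y_1^\Delta=u_1^3,\qquad y_2^\Delta=u_2^3,\qquad y_3^\Delta=u_1^2+u_2^2+u_3^3,
\qquad y(0)=y(1/2)=0 .
\end{gather*}
We show that $y=0$, $u=0$ is a global minimizer, and that every multiplier satisfies \eqref{third} at $\tau=0$.

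Here $\mu_j=2^{-5^j}-2^{-5^{j+1}}$ and $T_j=2^{-5^{j+1}}\le\mu_j^4$. For an admissible control put
\[
A=\int_0^{1/2}(u_1^2+u_2^2)\,\Delta t .
\]
If $A=0$, then $J\ge0$. So let $A>0$. The third constraint and H\"older's inequality give
\begin{equation}\label{hold}
\int_0^{1/2}u_3^4\,\Delta t\ge A^{4/3}.
\end{equation}
Define $x_j$, $p_j$ and $Q$ as above, for either $u_1$ or $u_2$. Let $k$ be the first index with $\mu_k<A^{1/3}$. For $j<k$ we have $x_j^2\le A/\mu_j\le A^{2/3}$. Hence
\[
\sum_{j<k}p_j\le A^{4/3},\qquad
\sum_{j>k}p_j\le T_k+Q\le A^{4/3}+Q .
\]
Again $p_k\le\sum_{j\neq k}p_j$, so $\sum p_j\le4A^{4/3}+2Q$. Since $|u_1^2u_2|\le\frac23|u_1|^3+\frac13|u_2|^3$, we obtain
\[
\int_0^{1/2}|u_1^2u_2|\,\Delta t\le4A^{4/3}+2\int_0^{1/2}(u_1^4+u_2^4)\,\Delta t .
\]
Together with \eqref{hold}, this gives $J\ge2\int_0^{1/2}(u_1^4+u_2^4)\,\Delta t>0$.

Every nonzero constant pair $(\psi_0,\psi)$ with $\psi_0\ge0$ is a multiplier, and there are no others. Its excess is
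\[
\W_0(w)=\psi_3(w_1^2+w_2^2)+\psi_0w_1^2w_2+\psi_1w_1^3+\psi_2w_2^3+\psi_3w_3^3+O(|w|^4).
\]
If $\psi_3\ne0$, then \eqref{third} holds along the $w_3$ axis. If $\psi_3=0$, the leading part is a nonzero cubic form, and \eqref{third} holds again. The multipliers promised by Theorem~\ref{thm:Leg} are those with $\psi_3\ge0$.

By Theorem~\ref{thm:local}, for the same $L$ and $\varphi$ with zero boundary values, the zero pair is not even a weak local minimizer on an interval, on the Cantor set, or on any $\T_q$.

\section{Conclusion}

At the dense points of a compact time scale, the stationarity condition of the weak maximum principle can always be supplemented by the Legendre condition when the data are $C^2$. In general it cannot be supplemented by the third-order condition, even for global minimizers of autonomous quartic problems. When the time scale misses no scale, the Hamiltonian can be made locally minimal. On the $q$-scales, the full Pontryagin condition at $0$ has the exact threshold $q=1+1/n$. By Proposition~\ref{prop:normal}, all these obstructions come from abnormality.

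Two cases are not decided here. One is the borderline ratio $r=n/(n+1)$ for time scales other than $\T_q$. The other is a necessary and sufficient condition for local minimality when the gaps have no limiting ratio.

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, Berlin, 2004.

\bibitem{Arutyunov} A. V. Arutyunov, \emph{Optimality Conditions: Abnormal and Degenerate Problems}, Kluwer, Dordrecht, 2000.

\bibitem{Bohner} M. Bohner, Calculus of variations on time scales, \emph{Dynam. Systems Appl.} 13 (2004), 339--349.

\bibitem{BKLS} M. Bohner, K. Kenzhebaev, O. Lavrova and O. Stanzhytskyi, Pontryagin's maximum principle for dynamic systems on time scales, \emph{J. Difference Equ. Appl.} 23 (2017), 1161--1189.

\bibitem{BP} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, Boston, 2001.

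\bibitem{BT} L. Bourdin and E. Tr\'elat, Pontryagin maximum principle for finite dimensional nonlinear optimal control problems on time scales, \emph{SIAM J. Control Optim.} 51 (2013), 3781--3813; arXiv:1302.3513.

\bibitem{BTCL} L. Bourdin and E. Tr\'elat, General Cauchy--Lipschitz theory for shifted and non shifted $\Delta$-Cauchy problems on time scales, arXiv:1212.5042.

\bibitem{Clarke} F. Clarke, Necessary conditions in dynamic optimization, \emph{Mem. Amer. Math. Soc.} 173 (2005), no.~816.

\bibitem{FT} R. A. C. Ferreira and D. F. M. Torres, Necessary optimality conditions for the calculus of variations on time scales, arXiv:0704.0656.

\bibitem{Hilger} S. Hilger, Analysis on measure chains---a unified approach to continuous and discrete calculus, \emph{Results Math.} 18 (1990), 18--56.

\bibitem{HZ04} R. Hilscher and V. Zeidan, Calculus of variations on time scales: weak local piecewise $C^1_{\rm rd}$ solutions with variable endpoints, \emph{J. Math. Anal. Appl.} 289 (2004), 143--166.

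\bibitem{HZ09} R. Hilscher and V. Zeidan, Weak maximum principle and accessory problem for control problems on time scales, \emph{Nonlinear Anal.} 70 (2009), 3209--3226.

\bibitem{Jurdjevic} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, Cambridge, 1997.

\bibitem{MT} A. B. Malinowska and D. F. M. Torres, Strong minimizers of the calculus of variations on time scales and the Weierstrass condition, \emph{Proc. Est. Acad. Sci.} 58 (2009), 205--212; arXiv:0905.1870.

\bibitem{PBGM} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}, Interscience, New York, 1962.

\bibitem{Sidorov} N. Sidorov, Combinatorics of linear iterated function systems with overlaps, \emph{Nonlinearity} 20 (2007), 1299--1312.

\end{thebibliography}

\end{document}
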